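# Exact minimax estimation of a copula density under random censoring, and the value of the censored subjects' covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that a covariate $X$ is recorded for every subject while the lifetime $Y$ is right censored. We ask how much the covariates of the censored subjects contribute to the estimation of the copula density of $(X,Y)$. The density lies in a known Hölder ball, and the ratio of the censoring hazard to the lifetime hazard is continuous and tends to $\beta\in(0,\infty)$ in the right tail. We obtain the exact asymptotic minimax error in supremum norm, on the closed unit square and on its side $v=1$. Under Stute's conditions, these covariates reduce the error if and only if $\beta>1$. If censoring is independent of $(X,Y)$, they reduce it for every $\beta$. On the side $v=1$, discarding them multiplies the required sample size by at least $\max(1,\beta)^2$ in the first case and at least $(1+\beta)^2$ in the second. The optimal estimators need no knowledge of the margins or of the censoring law.

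**Key words:** Copula density; right censored data; exact minimax constant; supremum norm; Hardy operator

## 1 Introduction

The copula density $\mathfrak C(u,v)$ of a covariate and a lifetime describes their dependence locally. Its restriction to the side $v=1$ is the density of the covariate rank among the longest survivors. This side is also where censoring removes most of the information.

For complete data, boundary-corrected kernel estimators go back to Gijbels & Mielniczuk (1990). Wavelet estimators were studied by Autin et al. (2010) in quadratic loss, and by Seck & Mamane (2024) in supremum norm.

For right censored data, Gribkova & Lopez (2015) built copula estimators from the weighted distribution function of Stute (1996), and proved uniform convergence of a smoothed density. Rabhi & Bouezmarni [15] gave i.i.d. representations for a local-linear estimator, including boundary regions. Their arguments use a bound on the inverse of the censoring survival function, so they do not reach $v=1$ when that function vanishes there. The two constructions differ in one detail. Stute's estimator gives no weight to censored subjects, and margins taken from it ignore their covariates. In [15], the first margin is computed from all subjects.

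For parameters estimable at rate $n^{-1/2}$, recovering information from censored subjects is a classical theme (Robins & Rotnitzky, 1992). Bladt & Øhlenschlæger (2024) proved limit theorems for Kaplan–Meier weighted estimators of covariate laws in the tail. Exact constants in supremum norm are due to Korostelev (1993) and Donoho (1994). They were extended to densities by Korostelev & Nussbaum (1999) and to several variables by Bertin (2004). Gaïffas (2007) treated designs bounded away from zero, and Gaïffas (2005) found pointwise rates for vanishing designs. We know of no exact constant in supremum norm for a copula density, nor of a comparison of this kind for censored data.

Here we ask whether the detail above matters. We assume that the density is Hölder and that the censoring hazard is asymptotically $\beta>0$ times the lifetime hazard. We compute the exact minimax error in three models. The rates coincide, while the constants come from three different extremal problems. In the model of [15], the covariates of censored subjects help exactly when $\beta>1$, and the empirical copula of [15] retains all of the benefit.

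Section 2 defines the estimators and states the results. All proofs are in the appendix.

## 2 Estimators and main results

We observe $n$ independent copies of $(X,Z,\delta)$, where $Z=\min(Y,C)$ and $\delta=\mathrm I(Y\le C)$. The distribution functions $F_1,F_2,G$ of $X,Y,C$ are continuous. Put
$$U=F_1(X),\quad T=1-F_2(Y),\quad W=1-F_2(C),\quad S=\max(T,W),\quad p(t)=P[W\le t].$$
The density of $(U,T)$ on $Q=[0,1]^2$ is $c(u,t)=\mathfrak C(u,1-t)$, and the side $v=1$ becomes $Q_0=[0,1]\times\{0\}$. We assume throughout:

**(A)** $p$ is positive and continuously differentiable on $(0,1]$, and $tp'(t)/p(t)\to\beta\in(0,\infty)$ as $t\downarrow0$.

The ratio $tp'/p$ is the censoring hazard divided by the lifetime hazard. Thus a fraction $\beta/(1+\beta)$ of the largest observations is censored. The Koziol–Green model is the case $p(t)=t^\beta$.

Write $s=\ell+\alpha$ with $\ell\ge0$ an integer and $0<\alpha\le1$. Let
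$$[f]_s=\sup_{z\ne z'}\|D^\ell f(z)-D^\ell f(z')\|/|z-z'|^\alpha,$$
with the operator norm on derivatives. Let $\Sigma$ be the set of copula densities on $Q$ with $[c]_s\le L$, where $L>0$. It is compact for the uniform norm, and we put $M_0=\max_{f\in\Sigma}\|f\|_\infty$. We compare three models.

- $\mathcal M_1$, the model of [15]: Stute's conditions hold, that is, $Y$ and $C$ are independent and $P[\delta=1|X,Y]=P[\delta=1|Y]$.
- $\mathcal M_0$: the same laws, but $X_i$ is discarded when $\delta_i=0$.
- $\mathcal M_2$: all covariates are kept, and $C$ is independent of $(X,Y)$.

The laws $F_2,G$ are fixed but unknown. For $\mathcal O\subset\Sigma$, let $\mathcal P_k(\mathcal O)$ be the set of laws in $\mathcal M_k$ with these $F_2,G$ and with $c\in\mathcal O$. Define $h=h_n$ and $\kappa$ by
$$nh^{2s+2}p(h)=\log n,\qquad \kappa=2s+2+\beta. \tag{1}$$
Then $h_n$ is regularly varying in $n$ with index $-1/\kappa$. Finally, $Hf(x,y)=\int_0^1f(x,\theta y)\,d\theta$ is the Hardy operator in the second variable.

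To define the estimators, let $\widehat F_2,\widehat G$ be the Kaplan–Meier estimators and put
$$\widehat S_i=1-\widehat F_2(Z_i^-),\qquad w_i=\frac{\delta_i}{n\{1-\widehat G(Z_i^-)\}},\qquad \widehat p(t)=1-\widehat G\big(\widehat F_2^{-1}(1-t)^-\big),$$
with $\widehat p(t)=0$ if the quantile does not exist. Let $\widehat h$ be the smallest $2^{-j}$, $j\ge1$, with $n\widehat h^{2s+2}\widehat p(\widehat h)\ge\log n$. For large $n$, set $\varepsilon=1/\log\log n$, $m=\lceil\log\log\log n\rceil$ and $b=\widehat h/m$.

In $\mathcal M_1$ and $\mathcal M_2$, let $\widehat U_i=\widehat F_1(X_i^-)$, where $\widehat F_1$ is the empirical distribution function of all the covariates. The measure $\widehat{\mathbb C}$ with mass $w_i$ at $(\widehat U_i,\widehat S_i)$ is then the empirical copula of [15], in our coordinates. In $\mathcal M_0$, for uncensored $i$, let
$$\widehat U_i=\sum_jw_j\,\omega\big(\widehat S_j/(\varepsilon\widehat h)\big)\,\mathrm I(X_j\le X_i).$$
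Here $\omega$ is a fixed Lipschitz function, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, with $\int_0^2(\omega(y)-1)y^j\,dy=0$ for $0\le j\le\ell$.

A *block* is a square $B\subset Q$ of side $m\widehat h$, with vertices in $b\mathbb Z^2$ and lower side at height $t_B\ge b$. Put $N_B=(1+d_B/b)\,t_B/b$, where $d_B$ is the distance from $B$ to the vertical sides of $Q$. A *test function* on $B$ is a function $\phi(u,t,\delta)$ whose two sections, $\delta=0$ and $\delta=1$, have these properties:

- they are continuous on $\mathbb R^2$, vanish outside $B$, and are bilinear on each grid cell;
- their values at grid points lie in $[-1,1]\cap m^{-1}\mathbb Z$;
- in $\mathcal M_0$ and $\mathcal M_1$, the section $\delta=0$ is zero.

Let $\mu_n$ put mass $1/n$ at each $(\widehat U_i,\widehat S_i,\delta_i)$. For $f\in\Sigma$, define
$$d\widehat\mu_f=f\,\widehat p\,du\,dt\ \text{ on }\{\delta=1\},\qquad d\widehat\mu_f=t\,Hf\,du\,d\widehat p(t)\ \text{ on }\{\delta=0\}.$$
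Let $\mathcal F_k$ be the set of $f\in\Sigma$ such that, for every block and every test function on it,
$$\Big|\int\phi\,d(\mu_n-\widehat\mu_f)\Big|\le\Big(\frac{2\log N_B}{n}\int\phi^2d\widehat\mu_f\Big)^{1/2}+\frac{\widehat h^{s+2}\,\widehat p(t_B)}m. \tag{2}$$
For $k=1$ we also require
$$\Big|\widehat{\mathbb C}(I\times[t,1])-\int_{I\times[t,1]}f\Big|\le3\Big(\frac{M_0|I|\log n}{n}\int_t^1\frac{d\tau}{\widehat p(\tau)}\Big)^{1/2}+\frac{\widehat h^{s+2}}m \tag{3}$$
for all $I=[jb,j'b)\subset[0,1]$ of length at most $m\widehat h$ and all $t\in\{b,2b,\dots,m\widehat h\}$. The estimator is
$$\widehat c_k(z)=\tfrac12\Big\{\sup_{f\in\mathcal F_k}f(z)+\inf_{f\in\mathcal F_k}f(z)\Big\},$$
and is set to $1$ if $\widehat h$ does not exist or $\mathcal F_k$ is empty. It requires only $s$ and $L$. Inverting local tests with graded critical values is an idea of Dümbgen & Spokoiny (2001) and Dümbgen (2003).

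**Proposition 1** *Under (A), for $k=0,1,2$, $P[c\in\mathcal F_k]\to1$ uniformly over $\mathcal P_k(\Sigma)$.*

The constants are defined on the half-plane $\mathbb H=\mathbb R\times[0,\infty)$. Put
$$E_0(g)=\int_{\mathbb H}g^2y^\beta\,dx\,dy,\qquad E_2(g)=E_0(g)+\beta E_0(Hg),$$
$$E_1(g)=\begin{cases}E_0(g)&\text{if }\beta\le1,\text{ or if }\int_0^\infty g(x,y)\,dy=0\text{ for almost all }x,\\ \infty&\text{otherwise.}\end{cases}$$
Let $J_k(Q_0)$ be the infimum of $E_k(g)$ over $g$ with $[g]_s\le1$ and $g(0,0)=1$. Define $J_k(Q)$ in the same way, with the value $1$ allowed at any point of $\mathbb H$.

**Theorem 1** *Assume (A). Let $k\in\{0,1,2\}$ and $K\in\{Q,Q_0\}$, and let $\mathcal O$ be a nonempty subset of $\Sigma$, relatively open for the uniform norm. Put $M=\sup_{c\in\mathcal O}\max_uc(u,0)$ and*
$$\Gamma_k(K)=L\Big(\frac{2M}{\kappa L^2J_k(K)}\Big)^{s/\kappa}.$$

1. *If $a>\Gamma_k(K)$, then $\sup_{\mathcal P_k(\mathcal O)}P\big[\sup_K|\widehat c_k-c|>ah_n^s\big]\to0$.*
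2. *If $a<\Gamma_k(K)$, then $\inf_{\widetilde c}\sup_{\mathcal P_k(\mathcal O)}P\big[\sup_K|\widetilde c-c|>ah_n^s\big]\to1$, where $\widetilde c$ is any estimator in $\mathcal M_k$. This remains true if $F_2,G$ are known and, for $k=0$, if $C$ is known to be independent of $(X,Y)$.*

Taking $\mathcal O=\Sigma$ gives the global constant, and small balls give local constants. By regular variation of $h_n$, one needs asymptotically $nJ_k/J_0$ subjects in $\mathcal M_0$ to match $n$ subjects in $\mathcal M_k$. The next result bounds this ratio.

**Theorem 2** *Let $s,\beta>0$.*

1. *For either $K$, $0<J_0\le J_1<J_2<\infty$, and $J_1=J_0$ if and only if $\beta\le1$. Also $J_0(Q)=J_0(Q_0)$.*
2. *For $K=Q_0$,*
$$J_1\ge\max(1,\beta)^2J_0,\qquad J_2\ge(1+\beta)^2J_0.$$
3. *If $s\le1$, then, with $\mathrm B$ the beta function,*
$$J_0=\frac{2s^2\,\mathrm B\big(\frac{\beta+1}2,\frac12\big)}{(2+\beta)(2+\beta+s)\,\kappa}.$$

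**Remark 1**

1. Consider the side $v=1$ in the Koziol–Green model. With 50% censoring, the covariates of censored subjects are asymptotically worthless under Stute's conditions, but at least quadruple the effective sample size under independent censoring. With 75% censoring, the two factors are at least 9 and 16.
2. The estimator $\widehat c_1$ is a function of $\widehat{\mathbb C}$ and $n$ alone. In contrast, when $\beta>1$, no smoothing of an empirical copula that takes both margins from Stute's estimator attains $\Gamma_1$, since it is an estimator in $\mathcal M_0$.
3. The factors in part 2 of Theorem 2 are lower bounds, proved on $Q_0$ only. Unbounded densities and the cases $\beta\in\{0,\infty\}$ are not covered. The estimators serve to establish attainability and are not designed for computation.

## Appendix: Proofs of main results

The letter $A$ denotes constants depending only on $s,L,p,\omega$. We write $x\lesssim y$ if $x\le Am^Ay$; note that $m^A\varepsilon\to0$. "With high probability" means with probability tending to one, uniformly over the model.

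By (A), $p$ is regularly varying with index $\beta$, and $p(t')/p(t)\le(t'/t)^A$ for $t'\ge t$. Put $e(t)=m/\sqrt{np(t)}$ and $t_*=\varepsilon h/8$. Karamata's theorem and (1) give
$$\int_t^1\frac{e(\tau)}\tau\,d\tau\le Ae(t),\qquad m\,e(t_*)=o(\varepsilon h^{s+1}). \tag{4}$$
We use Bernstein's inequality in the following form. A sum of independent centred variables bounded by $D$, with total variance at most $v$, exceeds $\sqrt{2vx}+Dx$ in absolute value with probability at most $2e^{-x}$.

Let $R(t)=\#\{i:S_i\le t\}$ and
$$\theta_n(t)=\prod_{S_i>t}\Big(1-\frac{\delta_i}{R(S_i)}\Big),\qquad p_n(t)=\prod_{S_i>t}\Big(1-\frac{1-\delta_i}{R(S_i)}\Big).$$
These functions are nondecreasing and satisfy $\theta_np_n=R/n$. Also $\widehat S_i=\theta_n(S_i)$ and $w_i=\delta_i/(np_n(S_i))$.

**Lemma 1** *With high probability, $h/2<\widehat h<4h$, and for all $t\in[2t_*,1)$,*
$$|\theta_n(t)-t|+t\,|p_n(t)/p(t)-1|+t\,|\widehat p(t)/p(t)-1|\le Ae(t).$$
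*Moreover $\max_i|\widehat U_i-U_i|\le A\varepsilon h^{s+1}$, and for $k\ge1$ this maximum is at most $2mn^{-1/2}$.*

**Proof.** We use the martingale method of Gill (1983). As $t$ decreases, $R(t)/(ntp(t))-1$ is a centred martingale with variance at most $1/(ntp(t))$. By Doob's inequality, it exceeds $e(2^{-j})2^j$ in absolute value somewhere on $[2^{-j},1]$ with probability at most $2^{-j}/m^2$. Summing over $j$ bounds it by $Ae(t)/t$ for all $t$, with high probability. In particular, $R(t)\ge ntp(t)/2$ for $t\ge t_*$.

Let $\Lambda_n(t)=\sum_{S_i>t}\delta_i/R(S_i)$. Stopped when $R$ first falls below $ntp/2$, the process $\Lambda_n(t)+\log t$ is a martingale with predictable variation at most $2/(ntp(t))$. The same argument bounds it by $Ae(t)/t$. Since $|\log\theta_n+\Lambda_n|\le1/R$ and $\theta_np_n=R/n$, the bounds for $\theta_n$ and $p_n$ hold on $[t_*,1)$.

Next, $\widehat p(t)=p_n(\tau)$, where $\theta_n(\tau^-)\le t<\theta_n(\tau)$. Hence $|\tau-t|\le Ae(t)$ for $t\ge2t_*$. This gives the bound for $\widehat p$, and the one for $\widehat h$ follows. As $\widehat h$ has at most three possible values in this range, we treat it as deterministic from now on.

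For $k\ge1$, the last assertion follows from the Dvoretzky–Kiefer–Wolfowitz inequality. For $k=0$, put $r=\varepsilon\widehat h$ and
$$V(u)=\frac1n\sum_j\frac{\delta_j\,\omega(S_j/r)}{p(S_j)}\,\mathrm I(U_j\le u).$$
Taylor's formula and the moment conditions on $\omega$ give $\mathbb EV(u)=u+O(r^{s+1})$. The maximal inequality for VC classes (van der Vaart & Wellner, 1996, Theorem 2.14.1) gives $\mathbb E\sup_u|V-\mathbb EV|\le A/\sqrt{np(r)}$. Finally, the bounds already proved give
$$|\widehat U_i-V(U_i)|\le\frac An\sum_j\frac{\delta_j\,\mathrm I(S_j\ge r/2)\,e(S_j)}{S_j\,p(S_j)}.$$
The right side has expectation at most $Ae(r)$. Markov's inequality and (4) finish the proof. ■

**Proof of Proposition 1.**

*Condition (2).* Define $\mu_c$ as $\widehat\mu_c$, with $p$ in place of $\widehat p$. It is the law of $(U,S,\delta)$ in $\mathcal M_2$, and agrees with that law on $\{\delta=1\}$ in every model. Fix $B$ and put $\Delta=h^{s+2}p(t_B)$. The $b/2$-neighbourhood $B'$ of $B$ has $\mu_c$-mass $\lesssim h^2p(t_B)$. Since $p(h)\lesssim p(t_B)$, (1) gives
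$$n^{-1}h^2p(t_B)\log n\lesssim\Delta^2,\qquad n^{-1}\log n\lesssim h^s\Delta. \tag{5}$$

Apply Bernstein's inequality with $x=\log N_B+\sqrt{\log n}$. Each block carries at most $e^{Am^5}$ test functions, and $\sum_BN_B^{-1}\le A\log^2n$. So, with high probability, for all $B$ and $\phi$,
$$\Big|\frac1n\sum_i\phi(U_i,S_i,\delta_i)-\int\phi\,d\mu_c\Big|\le\Big(\frac{2\log N_B}n\int\phi^2d\mu_c\Big)^{1/2}+\varepsilon\Delta.$$
Likewise, every $B'$ contains $\lesssim nh^2p(t_B)$ of the points $(U_i,S_i)$, counting only uncensored ones if $k<2$.

By Lemma 1, only these points contribute when $(U_i,S_i)$ is replaced by $(\widehat U_i,\widehat S_i)$. Each moves by at most $A\varepsilon h^{s+1}$, and $\phi$ has Lipschitz constant $\lesssim1/h$. The average therefore changes by $\lesssim\varepsilon\Delta$.

On $B$ we have $|\widehat p-p|\lesssim\varepsilon h^{s+1}p(t_B)/t_B$. For $\xi\in\{\phi,\phi^2\}$, this yields $|\int\xi\,d(\widehat\mu_c-\mu_c)|\lesssim\varepsilon\Delta$. On $\{\delta=1\}$ this is immediate. On $\{\delta=0\}$, integrate by parts in $t$, using $|\partial_t(\xi\,tHc)|\lesssim t_B/h$. By (5), the square root changes by $\lesssim h^{s/2}\Delta$. All these errors are $o(\Delta/m)$, so $c$ satisfies (2).

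*Condition (3).* By Lemma 1, $\widehat{\mathbb C}(I\times[t,1])$ lies between the two sums $n^{-1}\sum_{\widehat U_i\in I}\zeta_i^\pm$, where
$$\zeta_i^\pm=\frac{\delta_i\,\mathrm I(S_i\ge t\mp Ae(t))}{p(S_i)}\Big(1\pm\frac{Ae(S_i)}{S_i}\Big).$$
Condition on all the $U_i$. Each sum then has $n|I|+O(1)$ independent terms. They are bounded by $A/p(t)$, have second moments at most $(1+o(1))M_0\int_t^1d\tau/p$, and by (4) have means $1-\int_0^tc(U_i,\tau)\,d\tau+O(e(t))$.

Bernstein's inequality with $x=2\log n$ bounds all the centred sums simultaneously, with high probability, by the first term on the right of (3) plus a term $\lesssim h^{2s+2}$. In the means, replace $U_i$ by $\widehat U_i$, and then replace the resulting Riemann sum by its integral. The conditional expectations differ from $\int_{I\times[t,1]}c$ by
$$\lesssim h\,e(t)+h^2n^{-\min(s,1)/2}+n^{-1}\lesssim\varepsilon h^{s+2}.$$
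So $c$ satisfies (3). ■

We need four elementary facts about functions on $\mathbb H$.

**(F1)** On a unit square, the $C^\ell$ norm of $g$ is at most $A$ times the sum of $[g]_s$ and the integral of $|g|$ over the upper half of the square. So bounds on $[g]_s$ and $E_0(g)$ bound $\|g\|_{C^\ell(\mathbb H)}$.

**(F2)** The operator $H$ averages compositions with linear contractions. It increases neither $[g]_s$ nor $\|g\|_{C^\ell}$, and it preserves $g(0,0)$.

**(F3)** If $\beta>1$ and $E_1(g)<\infty$, then $yHg=-\int_y^\infty g$, and Hardy's inequality gives $E_0(Hg)\le4(\beta-1)^{-2}E_0(g)$.

**(F4)** If $[g]_s\le L$ and $|g(w)|=a$, then dilation gives $E_k(g)\ge J_k(Q)L^2(a/L)^{\kappa/s}$. If $w=0$, the same holds with $J_k(Q_0)$.

**Lemma 2** *Each $J_k(K)$ is finite, positive and attained. For every $\eta>0$, there is a compactly supported competitor $g$ with $E_k(g)\le J_k(K)+\eta$ and $\int g\,dx=0$ for all $y$. If $k\ge1$, it can be chosen so that also $\int g\,dy=0$ for all $x$.*

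**Proof.** Dilating a smooth compactly supported function with zero vertical integrals shows that $J_k<\infty$. By (F1), a minimizing sequence is equicontinuous, so its members exceed $1/2$ on discs of fixed radius around the points where they equal $1$. Thus $J_k>0$, and these points have bounded height. After horizontal translations, the Arzelà–Ascoli theorem and Fatou's lemma give a minimizer. For $\beta>1$, the constraint in $E_1$ passes to the limit because
$$\int\Big(\int_\rho^\infty|g|\,dy\Big)^2dx\le\frac{\rho^{1-\beta}}{\beta-1}E_0(g).$$

Let $\chi$ be smooth, with $|\chi|\le1$ and derivatives of orders $1,\dots,\ell+1$ tending uniformly to zero. By (F1) and Leibniz's rule, $[\chi g]_s\le\|\chi\|_\infty[g]_s+o(1)$. If $k=0$, or if $k=1$ and $\beta\le1$, first use such a cutoff to make the minimizer compactly supported.

For $k\ge1$, take $\chi(y)=\chi_0(\log y/\log\rho)$, where $\chi_0$ decreases smoothly from $1$ on $(-\infty,1]$ to $0$ on $[2,\infty)$. Set
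$$\widetilde g=\partial_y(\chi\,yHg)=\chi g+y\chi'Hg.$$
This function vanishes for large $y$, has zero vertical integrals, and satisfies $H\widetilde g=\chi Hg$. Since $|y\chi'|\le A/\log\rho$, (F2) gives $[\widetilde g]_s\le[g]_s+o(1)$ as $\rho\to\infty$.

If $k=2$, or if $k=1$ and $\beta>1$, then $E_0(Hg)<\infty$, and $E_k(\widetilde g)\to E_k(g)$ by dominated convergence. If $k=1$ and $\beta\le1$, the same limit holds because $yHg$ is bounded, has bounded support in $x$, and $\int\chi'^2y^\beta dy\le A/\log\rho$.

Finally, cut off in $x$. Then subtract $\rho^{-1}\psi(x/\rho)\int g\,dx$ from the current function $g$, where $\psi$ is a smooth compactly supported density and $\rho$ is large. These steps preserve zero vertical integrals. They increase the seminorm and the energy, and change the peak value, by arbitrarily little. A dilation restores the normalization. ■

**Lemma 3** *For every $\eta>0$, there are a positive $c_1\in\mathcal O$ with $[c_1]_s<L$ and a disc $D$ centred on $Q_0$ such that, on $D\cap Q$, we have $c_1>M-\eta$ and $[c_1]_s<\eta L$.*

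**Proof.** Choose $c\in\mathcal O$ and $z_0\in Q_0$ with $c(z_0)>M-\eta$. After mixing with the constant $1$, we may suppose that $c>0$ and $[c]_s<L$. For any $f$, the function
$$\Pi f=f-\int f\,dt-\int f\,du+\iint f+1$$
has uniform margins.

Let $c^\rho(z)=\mathbb E\,c((1-\rho)z+\rho\xi)$, where $\xi$ has independent coordinates with a smooth density compactly supported in $(0,1)$. Then $c^\rho$ is smooth, $[c^\rho]_s\le[c]_s$, and $c^\rho\to c$ uniformly as $\rho\to0$. The density of $(1-\rho)T+\rho\xi_2$ tends to $1$ in $L^1$, so both margins of $c^\rho$ tend to $1$ in Hölder norm. Replacing $c$ by $\Pi c^\rho$, we may suppose that $c$ is smooth. If $s$ is not an integer, any small disc around $z_0$ now works.

If $s$ is an integer, let $P$ be the homogeneous Taylor term of degree $s$ of $c$ at $z_0$. Put $\chi(z)=1-\chi_0(\log|z-z_0|/\log\rho)$ with $\rho$ small. Then $D^s(c-\chi P)=(1-\chi)D^sc+o(1)$ uniformly, and the margins of $\chi P$ are $O(\rho)$ in $C^s$. Take $c_1=\Pi(c-\chi P)$ and the disc of radius $\rho^2$. ■

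**Proof of Theorem 1.**

**1.** Work on the events of Lemma 1 and Proposition 1. Take any sequence of laws with densities $c_n\in\mathcal O$, of outcomes in these events, of functions $f_n,f_n'\in\mathcal F_k$, and of points $z_n\in Q$. We pass to subsequences freely. Since $c_n\in\mathcal F_k$, it suffices to show that, when $z_n\in K$,
$$\limsup\frac{|f_n-f_n'|(z_n)}{2h^s}\le\Gamma_k(K). \tag{6}$$

If a coordinate of $z_n$ stays within $O(h)$ of $0$ or $1$, replace it by that endpoint. Otherwise we may suppose that its distance to both, divided by $h$, tends to infinity. Call the resulting point $o_n=(u_n,t_n)$. Put $\bar p=p(\max(t_n,h))$ and
$$g_n(w)=\frac{(f_n-f_n')(o_n+hw)}{2h^s}.$$
Then $[g_n]_s\le L$, and the domains of the $g_n$ exhaust a plane, half-plane or quadrant $\mathbb D$. Locally uniformly in the interior of $\mathbb D$, the ratio $\widehat p(t_n+hy)/\bar p$ tends to $y^\beta$ if $t_n=0$, and to $1$ otherwise.

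Let $\varphi_1,\varphi_0$ be continuous, bounded by $1$, and compactly supported in the interior of $\mathbb D$, with $\varphi_0=0$ unless $k=2$. Interpolation and rounding towards zero give test functions $\phi_n$ on blocks $B$, whose rescaled sections converge uniformly to $\varphi_1,\varphi_0$. Applying (2) to $f_n$ and $f_n'$, and using (1), we get
$$\frac{|\int\phi_n\,d(\widehat\mu_{f_n}-\widehat\mu_{f_n'})|}{2h^{s+2}\bar p}\le\Big(\frac{2\log N_B}{\log n}\cdot\frac{p(h)}{\bar p}\cdot\max_{f\in\{f_n,f_n'\}}\frac{\int\phi_n^2d\widehat\mu_f}{h^2\bar p}\Big)^{1/2}+o(1). \tag{7}$$

Take $\varphi_0=0$ first. The right side of (7) is bounded, and this forces $g_n$ to be locally bounded. Otherwise, on a large compact square, $g_n/\|g_n\|_\infty$ would converge along a subsequence to a nonzero polynomial. That polynomial would be orthogonal, for a positive weight, to every $\varphi_1$ supported in the square, which is impossible.

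As $z_n$ was arbitrary, $\mathcal F_k$ has diameter $O(h^s)$. So $f_n$, $f_n'$ and $c_n$ have a common uniform limit, which is at most $M$ on $Q_0$. We may also suppose that $g_n\to g$ locally uniformly.

If $t_n\ne0$, then $p(h)/\bar p\to0$. If $o_n$ is an endpoint of $Q_0$, then $\log N_B=o(\log n)$. In both cases (7) gives $g=0$, and (6) holds.

In the remaining case, $\mathbb D=\mathbb H$ and $\log N_B\le(1/\kappa+o(1))\log n$. The measures $y\,d\widehat p(hy)/p(h)$ converge vaguely to $\beta y^\beta dy$ on $(0,\infty)$. Hence (7) becomes
$$\Big(\int(\varphi_1g+\beta\varphi_0Hg)\,y^\beta\Big)^2\le\frac{2M}\kappa\int(\varphi_1^2+\beta\varphi_0^2)\,y^\beta.$$
By duality, $E_0(g)\le2M/\kappa$ if $k<2$, and $E_2(g)\le2M/\kappa$ if $k=2$.

Suppose that $k=1$ and $\beta>1$. Both $f_n$ and $f_n'$ have a uniform first margin, so (3) also bounds the integral of $f_n-f_n'$ over $I\times[0,t]$. Since $\int_t^1d\tau/p\sim t/\{(\beta-1)p(t)\}$, we obtain, for every bounded interval $I'$ and every $y>0$,
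$$\Big|\int_{I'\times[0,y]}g\Big|\le A\,|I'|^{1/2}y^{(1-\beta)/2}.$$
Letting $y\to\infty$ shows that $\int_0^\infty g\,dy=0$ for almost all $x$.

Thus $E_k(g)\le2M/\kappa$ in every model, and (F4) gives (6).

**2.** We use random signs, as in Korostelev (1993). Fix a small $\eta>0$. Take $g$ from Lemma 2, with $g(w^\circ)=1$, and $c_1,D$ from Lemma 3. Put
$$L'=(1-2\eta)L,\qquad \vartheta^\kappa=\frac{2(1-\eta)(M-\eta)}{\kappa L'^2(J_k+\eta)},\qquad r=\vartheta h.$$
For small $\eta$, we have $L'\vartheta^s>a$.

Choose $N\asymp1/h$ points $z_j\in Q_0$ in the concentric disc of half the radius of $D$, away from the corners, with spacing a large fixed multiple of $r$. For $\sigma\in\{-1,1\}^N$, set
$$g_j(z)=L'r^sg\big((z-z_j)/r\big),\qquad f_\sigma=c_1+\sum_j\sigma_jg_j.$$
The supports lie in disjoint vertical strips. The spacing gives $[\sum\sigma_jg_j]_s\le L'$, and the derivatives of this sum of order at most $\ell$ tend to zero. Treating pairs of points in $D$ separately from the others, we get
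$$[f_\sigma]_s\le\max\{(1-\eta)L,\ [c_1]_s+o(1)\}.$$

We now construct laws under which $(X,T)$ has density $f_\sigma$, with $Y\sim F_2$ and $C\sim G$ independent. Let $P_0$ be the law in which $(X,T)$ has density $c_1$ and is independent of $C$. In each model, the likelihood ratio of one observation with respect to $P_0$ will be $1+\sum\sigma_j\xi_j$. Here $\xi_j$ vanishes unless the recorded covariate lies in strip $j$, and $\|\xi_j\|_\infty=O(r^s)$. Also $\mathbb E_0\xi_j=0$, because $g$ has zero horizontal integrals.

*Case $k=2$.* Here $f_\sigma\in\mathcal O$ for large $n$. Take $C$ independent of $(X,Y)$. Then $\xi_j=g_j/c_1$ on $\{\delta=1\}$ and $\xi_j=Hg_j/Hc_1$ on $\{\delta=0\}$, so
$$\mathbb E_0\xi_j^2=\int\frac{g_j^2}{c_1}\,p+\int\frac{(Hg_j)^2}{Hc_1}\,tp'.$$

*Case $k=1$.* Again $f_\sigma\in\mathcal O$. Fix $t_0\in(0,1)$ with $p(t_0)<1$. Given $(T,W)=(t,w)$, let $X$ have density
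$$c_1(u,t)+q(t,w)\sum_j\sigma_jg_j(u,t),\qquad q(t,w)=\mathrm I(w\le t)+\mathrm I(w>t_0)\frac{1-p(t)}{1-p(t_0)}.$$
The $g_j$ are supported in $\{t<t_0\}$, where $\mathbb Eq(t,W)=1$. So $(X,T)$ has density $f_\sigma$, and its sub-density on $\{\delta=1\}$ is $f_\sigma p$. Stute's conditions therefore hold.

On $\{\delta=1\}$ we have $\xi_j=g_j/c_1$. On $\{\delta=0\}$, $\xi_j$ vanishes for $S\le t_0$. For $S>t_0$, it is at most a constant times
$$\Big|\int g_j(1-p)\,dt\Big|=\Big|\int g_jp\,dt\Big|=O\big(r^{s+1}p(r)\big).$$
Censored subjects thus contribute only $O(r^{2s+3}p(r)^2)$ to $\mathbb E_0\xi_j^2$.

*Case $k=0$.* Take $C$ independent of $(X,Y)$. Then $\xi_j=g_j/c_1$ on $\{\delta=1\}$, and $\xi_j=0$ on $\{\delta=0\}$. Now $X$ has density $1+\gamma$, where $\|\gamma\|_\infty=O(r^{s+1})$ and $\|\gamma\|_{C^\ell}+[\gamma]_s=O(r)$. The copula density is
$$c_\sigma(u,t)=\frac{f_\sigma}{1+\gamma}\big(F_1^{-1}(u),t\big).$$
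The chain rule gives $[c_\sigma]_s\le[f_\sigma]_s+o(1)$. Also $\|c_\sigma-f_\sigma\|_\infty=O(r^{(s+1)\min(s,1)})=o(r^s)$. Hence $c_\sigma\in\mathcal O$ for large $n$.

In all three cases, (1) and regular variation give, uniformly in $j$,
$$n\mathbb E_0\xi_j^2\le(1+o(1))\frac{L'^2\vartheta^\kappa E_k(g)}{M-\eta}\log n\le2(1-\eta+o(1))\log N. \tag{8}$$
An estimator with error at most $ah^s$ on $K$ recovers every $\sigma_j$, as the sign of $\widetilde c-c_1$ at $z_j+rw^\circ$.

Give $\sigma$ the uniform prior, and condition on which recorded covariates fall in which strip. The law of this information does not depend on $\sigma$. With high probability, all strip counts equal their means times $1+o(1)$. Conditionally, the $N$ problems of finding $\sigma_j$ are independent.

Let $\Lambda_j^\pm=\prod_i(1\pm\xi_j(X_i,S_i,\delta_i))$. Under the conditional version of $P_0$, each $\log\Lambda_j^\pm$ has mean $-(\frac12+o(1))n\mathbb E_0\xi_j^2$ and variance $O(\log n)$. By Chebyshev's inequality and (8), the conditional Bayes error for $\sigma_j$ is
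$$\tfrac12\,\mathbb E_0\min(\Lambda_j^+,\Lambda_j^-)\ge N^{-1+\eta/2}$$
for large $n$. The probability of recovering all the signs is therefore at most $(1-N^{-1+\eta/2})^N+o(1)$, which tends to zero. ■

**Proof of Theorem 2.**

We begin with part 2. It rests on a weighted form of the classical isometry for $I-H$, whose role in survival analysis is discussed by Efron & Johnstone (1990). Suppose that $E_0(g)$ and $E_0(Hg)$ are finite. We have
$$\partial_y\{y^{\beta+1}(Hg)^2\}=2y^\beta g\,Hg+(\beta-1)y^\beta(Hg)^2.$$
For almost all $x$, the expression in braces vanishes at $y=0$ and tends to zero along a sequence $y\to\infty$. Integrating gives, for every $\lambda$,
$$E_0(g+\lambda Hg)=E_0(g)+\lambda(\lambda+1-\beta)E_0(Hg). \tag{9}$$

Let $g$ be a competitor for $K=Q_0$. By (F2), so is $(g+\lambda Hg)/(1+\lambda)$ for every $\lambda\ge0$. Therefore
$$(1+\lambda)^2J_0\le E_0(g+\lambda Hg).$$
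If $E_2(g)<\infty$, take $\lambda=\beta$. By (9) the right side is $E_2(g)$, so $J_2\ge(1+\beta)^2J_0$. If $\beta>1$ and $E_1(g)<\infty$, then (F3) allows us to take $\lambda=\beta-1$. The right side is now $E_1(g)$, so $J_1\ge\beta^2J_0$. For $\beta\le1$, $J_1=J_0$ by definition.

For part 1, Lemma 2 gives positivity and finiteness, and clearly $J_0\le J_1$. If $g(x_0,y_0)=1$, the translate $g(x_0+\cdot,y_0+\cdot)$ equals $1$ at the origin. Its energy $E_0$ is no larger, and is strictly smaller if $y_0>0$. Hence $J_0(Q)=J_0(Q_0)$.

Let $\beta>1$, and take a minimizer for $J_1(Q)$. If it equals $1$ at a positive height, this translation gives $J_0<J_1(Q)$. Otherwise $J_1(Q)=J_1(Q_0)\ge\beta^2J_0>J_0$.

Next, let $g$ be a minimizer for $J_2(K)$. If $\beta>1$, then $yHg\to\int_0^\infty g\,dy$ as $y\to\infty$ for almost all $x$, and $E_0(Hg)<\infty$ forces this limit to vanish. So $E_1(g)=E_0(g)$ for every $\beta$. Since $Hg\ne0$, we get $J_1\le E_0(g)<E_2(g)=J_2$.

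For part 3, every competitor for $Q_0$ satisfies $g(w)\ge1-|w|^s$, and $(1-|w|^s)_+$ is itself a competitor. In polar coordinates,
$$J_0=\int_0^\pi\sin^\beta\theta\,d\theta\int_0^1(1-\rho^s)^2\rho^{1+\beta}d\rho,$$
which is the stated value. ■

## References

[1] Autin, F., Le Pennec, E. and Tribouley, K. (2010). Thresholding methods to estimate copula density. *J. Multivariate Anal.* **101**, 200–222.

[2] Bertin, K. (2004). Asymptotically exact minimax estimation in sup-norm for anisotropic Hölder classes. *Bernoulli* **10**, 873–888.

[3] Bladt, M. and Øhlenschlæger, C. (2024). Heterogeneous extremes in the presence of random covariates and censoring. arXiv:2406.06113.

[4] Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* **99**, 145–170.

[5] Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* **9**, 423–449.

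[6] Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29**, 124–152.

[7] Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. *Ann. Statist.* **18**, 38–62.

[8] Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.* **14**, 1–27.

[9] Gaïffas, S. (2007). Sharp estimation in sup norm with random design. *Statist. Probab. Lett.* **77**, 782–794.

[10] Gijbels, I. and Mielniczuk, J. (1990). Estimating the density of a copula function. *Comm. Statist. Theory Methods* **19**, 445–464.

[11] Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.* **11**, 49–58.

[12] Gribkova, S. and Lopez, O. (2015). Nonparametric copula estimation under bivariate censoring. *Scand. J. Statist.* **42**, 925–946.

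[13] Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38**, 737–743.

[14] Korostelev, A. and Nussbaum, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli* **5**, 1099–1118.

[15] Rabhi, Y. and Bouezmarni, T. Nonparametric inference for copula density function under random censoring. Manuscript, Université de Sherbrooke.

[16] Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*, 297–331. *Birkhäuser, Boston.*

[17] Seck, C. T. and Mamane, S. (2024). Strong uniform convergence rates of the linear wavelet estimator of a multivariate copula density. *South African Statist. J.* **58**.

[18] Stute, W. (1996). Distributional convergence under random censorship when covariables are present. *Scand. J. Statist.* **23**, 461–471.

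[19] van der Vaart, A. W. and Wellner, J. A. (1996). Weak Convergence and Empirical Processes. *Springer, New York.*
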